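# Generic existence of Markov perfect equilibria with public signals in finite-horizon mean-field games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-horizon mean-field games with finitely many types and actions. Vasal showed that any solution of a certain backward recursion is a Markov perfect equilibrium (MPE), and stated that a solution exists whenever the data are continuous. We show that, for every horizon $T\ge3$, the recursion has no solution on a nonempty open set of games. We then give the players one independent public signal per period and prove that the resulting recursion is generically solvable, with no assumption of monotonicity, uniqueness or short horizon.

For each $r\in\{0,1,\dots,\infty\}$, a residual set of games with $C^r$ data has, for every finite horizon, an exact MPE with public signals and continuous value functions. For continuous semialgebraic data and a given horizon, under a finiteness condition on periodic population orbits, it suffices to add to the reward almost any action-independent polynomial of sufficiently high degree. In both cases the same strategies are approximate equilibria of the $N$-player game after every history, with error tending to zero. With two types, existence with public signals holds for all continuous data. With three types it can fail.

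## I. Introduction

In energy markets, epidemics and computer networks, many strategic agents react to an aggregate that they all observe and jointly move. A prediction for such a system should say what agents do at every value of the aggregate, including values reached by accident.

Stochastic games [2] are the standard model of sequential interaction, and Markov perfect equilibrium (MPE) [3] expresses this requirement. Strategies depend only on the current state and are optimal at every state. Mean-field games [4], [5] model large populations by replacing the list of individual states with their distribution.

Vasal [1] gave a backward recursion for discrete-time mean-field games. His main theorem says that a solution of the recursion is an MPE. Its use depends on whether the recursion can be solved. Each step is a fixed-point equation involving the next period's value function. If that period has several equilibria, choosing among them can make the value function discontinuous, and the preceding equation may then have no solution.

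Theorem 5 of [1] asserts solvability for all continuous data, by appeal to Doncel, Gast and Gaujal [6]. However, [6] constructs an equilibrium for one initial distribution at a time. Paths from different initial distributions can meet and then require different continuations. Section V shows that this happens robustly, so the assertion is false.

The existence results for mean-field MPE known to us avoid multiplicity. Perrin et al. [7] assume that the equilibrium flow from each initial distribution is unique, as it is under monotonicity. Höfer, Soner and Yılmaz [8] prove existence, uniqueness and $N$-player convergence for strongly convex costs, small time steps and short horizons. The set-valued dynamic programming of İşeri and Zhang [9] and the correlated solutions of Campi and Fischer [10] allow multiplicity, but do not produce one Markov policy valid at all population states.

Public randomization is a classical remedy for nonexistence, but the classical theorems do not give such a policy either. Nowak and Raghavan [11] need transitions that are absolutely continuous with respect to a fixed measure, whereas the population here moves deterministically. Duffie et al. [12] add continuation values to the state. Harris, Reny and Robson [13] allow dependence on the whole history.

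In this paper we extend the recursion of [1] to lotteries over prescriptions and prove that, on any finite horizon, it is solvable for generic games (Theorems 3 and 4). The equilibria are exact and are defined at every population state. They use only the date, the current population state, the current signal and the player's own type. Their value functions are continuous, which gives a guarantee for finitely many players (Theorem 1). Neither the signal nor, in general, the genericity can be dropped (Theorems 6 and 7).

We borrow from Allen [14] and Mas-Colell and Nachbar [15] the idea of a continuous random selection of equilibria. For static economies, [15] obtains one from finiteness of the equilibrium set at every parameter value. The main new step here is to propagate that finiteness through a backward recursion. The value functions are built from previously chosen lotteries, so they cannot be perturbed freely. The same reward is also used at every date, and the population may revisit a state. We handle both difficulties by counting transcendence degrees.

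Section II describes the model and Section III the recursion. Section IV states the existence theorems, Section V gives two examples, and Section VI concludes. The remaining proofs are in the appendices.

### A. Notation

$\mathcal P(S)$ is the set of probability measures on a finite set $S$. We write $|\cdot|$ for the Euclidean norm or the size of a finite set or list, and $\|\cdot\|$ for the maximum norm of payoff vectors and functions. Convex hull is denoted by $\operatorname{conv}$. A set is *residual* if it contains a countable intersection of dense open sets. A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities, and a map is semialgebraic if its graph is. Polynomials on $\mathcal P(\{1,\dots,d\})$ are written in the first $d-1$ coordinates.

## II. Model and Background

We use the model of [1]. Types lie in $\mathcal X=\{1,\dots,d\}$ with $d\ge2$, actions lie in a finite set $\mathcal A$, and population states lie in $\mathcal Z=\mathcal P(\mathcal X)$. A player of type $x$ who chooses $a$ at population state $z$ earns $R(x,a,z)$ and draws her next type from $Q(\cdot|x,a,z)$. She maximizes
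$$\mathbb E\sum_{t=1}^T\delta^{t-1}R(X_t,A_t,Z_t),$$
where $\delta\in(0,1]$ is fixed. The horizon $T$ is finite unless stated otherwise. A *game* is a pair $g=(R,Q)$ satisfying the following standing assumption.

**Assumption 1 (A1).** $R$ and $Q$ are continuous in $z$.

A *prescription* is an element $\gamma$ of $\Gamma=\mathcal P(\mathcal A)^{\mathcal X}$. If the population uses $\gamma$ at $z$, its next state is
$$\phi(z,\gamma)=\sum_{x,a}z(x)\gamma(a|x)Q(\cdot|x,a,z).\tag{1}$$

We add public signals $\omega_1,\omega_2,\dots$, which are uniform on $[0,1]$ and independent of each other and of all other randomness. The signal $\omega_t$ is revealed after $z_t$ and before the actions of period $t$. It enters neither $R$ nor $Q$.

### A. Solution concept: public MPE

A *Markov profile* is a sequence of Borel maps $\theta_t:\mathcal Z\times[0,1]\to\Gamma$. Every player uses the prescription $\theta_t(z_t,\omega_t)$, and $z_{t+1}=\phi(z_t,\theta_t(z_t,\omega_t))$ whatever a single player does.

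The profile is a *public MPE* if no player can raise her expected discounted reward-to-go by any history-dependent strategy. This is required at every date and after every history, including every current $(z_t,\omega_t,x_t)$. An MPE in the sense of [1] is the case in which $\theta$ ignores the signals.

In the *$N$-player game*, $z_t$ is the empirical distribution of the $N$ types, and private randomizations and transitions are independent across players. A profile is an *$\varepsilon$-equilibrium after every history* if every such deviation gains at most $\varepsilon$.

## III. A Methodology to Construct Public MPE

For a continuation vector $v\in\mathbb R^d$, put
$$q(x,a;z,v)=R(x,a,z)+\delta\langle Q(\cdot|x,a,z),v\rangle,\qquad H(z,v)(x)=\max_a q(x,a;z,v).$$
Let $B(z,v)$ be the set of prescriptions under which every type uses only maximizing actions.

### A. Backward recursion

1. Set $V_{T+1}=0$.
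2. For $t=T,\dots,1$, choose a Borel map $\theta_t$ such that, for all $z$ and $\omega$,
$$\theta_t(z,\omega)\in B\big(z,V_{t+1}(\phi(z,\theta_t(z,\omega)))\big).\tag{2}$$
Then define $V_t:\mathcal Z\to\mathbb R^d$ by
$$V_t(z)=\int_0^1H\big(z,V_{t+1}(\phi(z,\theta_t(z,\omega)))\big)\,d\omega.\tag{3}$$

**Theorem 1.** Let $(\theta,V)$ solve (2)–(3).

(a) The profile $\theta$ is a public MPE.

(b) Suppose that $\|V_t(z)-V_t(z')\|\le\kappa(|z-z'|)$ for all $t,z,z'$, with $\kappa$ concave and nondecreasing. Then, in the $N$-player game, $\theta$ is an $\varepsilon_N$-equilibrium after every history, where
$$\varepsilon_N=2(T-1)\,\kappa(3/\sqrt N).$$
In particular, one can take $\varepsilon_N\to0$ if the $V_t$ are continuous.

The proof is in Appendix A. When $\theta$ ignores the signals, part (a) is Theorem 1 of [1].

### B. Converse

**Theorem 2.** Every public MPE solves (2)–(3), with $V_t$ its reward-to-go before the signal of period $t$.

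This is also proved in Appendix A.

## IV. Existence

Our main theorem uses the following assumption.

**Assumption 2 (A2).** $Q$ is semialgebraic, and for all $n\ge1$ and $\gamma_1,\dots,\gamma_n\in\Gamma$, the map $\phi(\cdot,\gamma_n)\circ\dots\circ\phi(\cdot,\gamma_1)$ has finitely many fixed points in $\mathcal Z$.

Every kernel that is positive and independent of $z$ satisfies (A2), because each $\phi(\cdot,\gamma)$ is then a strict $\ell^1$ contraction. Appendix D shows that kernels satisfying (A2) are dense in every $C^r$ topology.

Let $\mathcal F_D$ be the finite-dimensional space of polynomial maps $f:\mathcal Z\to\mathbb R^d$ of degree at most $D$. Write $R_0+f$ for the reward $R_0(x,a,z)+f(z)(x)$. The added term depends on neither the action nor the date.

**Theorem 3 (Main theorem).** Let $(R_0,Q)$ satisfy (A1) and (A2), with $R_0$ semialgebraic. Let $T<\infty$ and $D\ge(d+1)^{T-1}$. There is an open set $\mathcal O\subset\mathcal F_D$, whose complement has Lebesgue measure zero, such that for every $f\in\mathcal O$ the game $(R_0+f,Q)$ has a public MPE with the following properties.

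1. Its value functions are semialgebraic and Hölder continuous on $\mathcal Z$.
2. At each $(t,z)$, the signal chooses among at most $d+1$ prescriptions.
3. For some $C,\alpha>0$ depending on the game and $T$, and for all $N$, it is a $CN^{-\alpha}$-equilibrium of the $N$-player game after every history.

The proof occupies Appendices B and C.

The next theorem needs neither semialgebraic data nor (A2). For $r\in\{0,1,\dots,\infty\}$, let $\mathcal G^r$ be the space of games that are $C^r$ in $z$, with the $C^r$ topology. It is completely metrizable, so its residual subsets are dense.

**Theorem 4.** For each $r$, every game in a residual subset of $\mathcal G^r$ has, for every finite $T$, a public MPE with continuous value functions and at most $d+1$ prescriptions at each $(t,z)$. The same holds within the subspace of games whose kernel is independent of $z$.

The proof is in Appendix D. Theorem 1(b) applies to all these equilibria.

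With two types, as in the malware model of [1], existence needs no genericity.

**Theorem 5.** If $d=2$, every game satisfying (A1) has a public MPE for every finite $T$.

The proof is in Appendix E.

## V. Examples

### A. The signal cannot be dropped

**Theorem 6.** Let $3\le T<\infty$, or let $T=\infty$ and $\delta<1$. Among games with two types and two actions, there is a nonempty set, open in the uniform topology, in which no game has an MPE that ignores the signals.

*Proof.* Label the types $0,1$ and the actions $\pm1$. Let $z$ denote the mass of type $1$. Take
$$Q(1|x,a)=\frac x2+\frac1{20}+\frac a{100},\qquad R(x,a,z)=xF(z)+\frac{\delta a}{100}G(z).$$
Let $(c_1,c_2,c_3)=(0.9,0.5,0.3)$. On $I_j=[c_j-0.04,c_j+0.04]$, use the coordinate $u=100(z-c_j)$. Put $I_4=[0,0.24]$. Choose continuous $F,G$ with these values:

| | $I_1$ | $I_2$ | $I_3$ | $I_4$ |
|---|---|---|---|---|
| $F$ | $0$ | $-\delta u/4$ | $u$ | $0$ |
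| $G$ | $\delta u/8$ | $-3u/2$ | $0$ | $0$ |

A path starting in $I_1$ visits $I_2$ and $I_3$ and then stays in $I_4$. This remains true for uniformly close kernels. If $m_t$ is the mean action, then $u_{t+1}=u_t/2+m_t$ for $t=1,2$.

Along an equilibrium path, let $\Delta_t$ be the value of type $1$ minus that of type $0$. For both types, the advantage of action $+1$ is a positive multiple of $G(z_t)+\Delta_{t+1}$. Moreover $\Delta_t=F(z_t)+\delta\Delta_{t+1}/2$. Hence
$$\Delta_4=0,\qquad\Delta_3=u_2/2+m_2,\qquad\Delta_2=\delta m_2/2.$$
The advantages at dates $1$ and $2$ are therefore positive multiples of
$$u_1/4+m_2\qquad\text{and}\qquad m_2-u_2.\tag{4}$$

Start at $u_1=2$, so that $u_2=1+m_1\ge0$. If $m_2>-1$, action $+1$ is used at date $2$, and so $m_2\ge u_2\ge0$. The first advantage is then positive. This gives $m_1=1$ and $u_2=2>m_2$, a contradiction. Thus $m_2=-1$, which forces $m_1=-1$ and $u_2=0$. Both advantages are strictly negative. Symmetrically, from $u_1=-2$ both are strictly positive, and again $u_2=0$.

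Now suppose that games $g_n$ converge uniformly to this game and that each has an MPE ignoring the signals. By the intermediate value theorem, there are states $z^n\to c_1+0.02$ from which the prescription "all play $-1$" leads exactly to $c_2$ in $g_n$. Follow the equilibrium of $g_n$ from $z^n$ at date $1$.

The values at date $4$ tend to zero. Every subsequential limit of the first three states, prescriptions and value vectors satisfies the equilibrium relations used above. So, for large $n$, both types strictly prefer $-1$ at dates $1$ and $2$. The path then reaches $c_2$ exactly, and $\theta_2(c_2)$ prescribes $-1$. The same argument near $c_1-0.02$ shows that $\theta_2(c_2)$ prescribes $+1$. This is a contradiction. ∎

The proof uses neither measurability nor stationarity of $\theta$. By Theorem 5, for finite $T$ every game in this open set has a public MPE.

### B. Genericity cannot be dropped

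**Theorem 7.** There is a game with three types, four actions, $T=3$, rewards affine in $z$ and a positive kernel independent of $z$, which has no public MPE.

*Proof.* Place the types at the points $\xi(x)=(1,0),(0,1),(-1,-1)$. Identify a distribution with its mean $(u,w)$ in this triangle. Let $\mathcal A=\{\pm1\}^2$, and let $Q(\cdot|x,a)$ have mean
$$\big((\xi_1(x)+a_1)/6,\ a_2/6\big).$$
This point is interior to the triangle, so $Q$ is positive. Put
$$R(x,a,z)=\xi_1(x)w-a_2u+a_1\Big(\frac\delta{36}+\frac{\delta^2u}{216}\Big).$$

Suppose a public MPE exists. Up to a term independent of $x$, we have $V_3(z)(x)=\xi_1(x)w$. At date $2$, therefore, everyone plays $a_2=-\operatorname{sign}u$ if $u\ne0$. Let $s(z)$ be the population mean of $a_2$ at date $2$, averaged over the signal. Up to a term independent of $x$,
$$V_2(z)(x)=\xi_1(x)\big(w+\delta s(z)/36\big).$$

Start at $(u,0)$ with $0<u<1$, and fix any first signal. Everyone plays $a_2=-1$. If $m$ is the mean of $a_1$, then $z_2=((u+m)/6,-1/6)$. The coefficient of $a_1$ in a player's payoff is $\delta^2(u+s(z_2))/216$.

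If $u+m>0$, then $s(z_2)=-1$, which forces $m=-1$, a contradiction. If $u+m<0$, then $s(z_2)=1$, which forces $m=1$, again a contradiction. So $m=-u$. Both values of $a_1$ are used, and indifference gives $s(0,-1/6)=-u$. This cannot hold for two different values of $u$. ∎

## VI. Conclusion

The backward recursion of [1] can fail on an open set of games. One public signal per period makes it solvable for generic games on every finite horizon. The resulting value functions are continuous, so the strategies remain approximate equilibria in large finite populations. We have not proved an existence theorem for the infinite horizon, and we make no claim about the computational cost of the construction.

## Appendix A: Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Put $\eta=0$ in the mean-field game and $\eta=\kappa(3/\sqrt N)$ in the $N$-player game. Fix a history ending in $(z,\omega,x)$ at date $t$, and let $p=\phi(z,\theta_t(z,\omega))$. We claim that, for each action $a$ of the player,
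$$\Big|\mathbb E\big[R(x,a,z)+\delta V_{t+1}(Z_{t+1})(X_{t+1})\big]-q(x,a;z,V_{t+1}(p))\Big|\le\eta.\tag{5}$$

In the mean-field game $Z_{t+1}=p$, so this is immediate. In the $N$-player game, condition also on all current types and on the player's next type. The other next types are independent. The conditional mean of $Z_{t+1}$ is within $\sqrt2/N$ of $p$, and its total variance is at most $1/N$. Hence $\mathbb E|Z_{t+1}-p|\le3/\sqrt N$, and Jensen's inequality gives (5).

We now show by backward induction that, from this history:

- every strategy earns at most $H(z,V_{t+1}(p))(x)+(T-t)\eta$;
- following $\theta$ earns at least $H(z,V_{t+1}(p))(x)-(T-t)\eta$.

At $t=T$, this follows from (2). For $t<T$, average the bounds for date $t+1$ over $\omega_{t+1}$ using (3), and apply (5). Every action satisfies $q\le H$, and by (2) equality holds for the actions used by $\theta$. Comparing the two bounds proves (a) and (b). ∎

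*Proof of Theorem 2.* Playing $a$ at date $t$ and following $\theta$ afterwards earns $q(x,a;z,V_{t+1}(p))$. No such deviation is profitable, so (2) holds. Averaging over the signal gives (3). The argument also applies when $T=\infty$ and $\delta<1$. ∎

## Appendix B: One Step of the Recursion

For a subfield $K\subset\mathbb R$, an object is *defined over $K$* if it is described by a first-order formula of ordered fields with parameters in $K$. We use these standard facts [16].

- **(S1)** A set defined over $K$ is a Boolean combination of sign conditions on polynomials over $K$. If it is nonempty, it contains a point algebraic over $K$. If it is finite, all its points are algebraic over $K$. Points algebraic over $K$ are defined over $K$.
- **(S2)** The domain of a finite-valued correspondence defined over $K$ splits into finitely many connected cells. Over each cell, the correspondence consists of finitely many continuous branches with disjoint graphs. The cells and branches are defined over $K$.
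- **(S3)** A nonempty semialgebraic set $C$ satisfies $\dim(\overline C\setminus C)<\dim C=\dim\overline C$. A compact semialgebraic set is a semialgebraic retract of a neighborhood. An infinite semialgebraic set is uncountable.
- **(S4)** A continuous semialgebraic function on a compact set is Hölder continuous.

For continuous $V:\mathcal Z\to\mathbb R^d$, define the set of equilibrium successors of $z$ by
$$S(z,V)=\{p\in\mathcal Z:\ p=\phi(z,\gamma)\text{ for some }\gamma\in B(z,V(p))\}.$$

**Lemma 1.** Let $V_1,\dots,V_T$ be continuous, with $V_T=H(\cdot,0)$. Suppose that, for all $t<T$ and all $z$,
$$V_t(z)\in\operatorname{conv}\{H(z,V_{t+1}(p)):p\in S(z,V_{t+1})\}.\tag{6}$$
Then (2)–(3) has a solution with these value functions that uses at most $d+1$ prescriptions at each $(t,z)$.

*Proof.* Inclusion (6) also holds at $t=T$. By Carathéodory's theorem, at each $z$ there are $d+1$ weights and $d+1$ prescriptions satisfying (2) whose average value is $V_t(z)$. The set of these tuples has compact graph over $\mathcal Z$, so its lexicographic minimum is a Borel function of $z$. Divide $[0,1]$ into intervals with the selected weights as lengths. ∎

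We next write $S(z,V)$ as a fixed-point set, using Minty's resolvent construction [18]. For $y\in\mathbb R^d$, maximize over $\gamma\in\Gamma$ the concave function
$$\sum_{x,a}z(x)\gamma(a|x)R(x,a,z)+\delta\langle\phi(z,\gamma),y\rangle-\frac\delta2|\phi(z,\gamma)|^2.$$
By strict convexity of $|\cdot|^2$, all maximizers have the same image $\phi(z,\gamma)$. Call it $J(z,y)$. By the maximum theorem, $J$ is jointly continuous in $z$, $y$ and the game.

The first-order condition says that $\gamma$ is a maximizer exactly when every type of positive mass best responds to $y-\phi(z,\gamma)$. Types of zero mass do not affect $\phi$. Consequently $S(z,V)$ is the fixed-point set of the continuous map
$$\Psi_z:\mathcal Z\to\mathcal Z,\qquad\Psi_z(p)=J(z,p+V(p)).$$

The fixed-point index [17] assigns an integer to each relatively open subset of $\mathcal Z$ with no fixed point on its boundary. It depends only on the fixed points inside, is additive, and equals $1$ on $\mathcal Z$. It is unchanged by sufficiently small uniform perturbations of the map. When $S(z,V)$ is finite, let $E(z,V)$ be the set of its points of nonzero index.

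**Lemma 2.** Suppose that $S(z,V)$ is finite for every $z$.

(a) Each $E(z,V)$ is nonempty.

(b) Let $z_n\to z$, and let $g_n\to g$ and $V^n\to V$ uniformly, with $V^n$ continuous. If the sets $S(z_n,V^n)$ for $g_n$ are finite, then every $p\in E(z,V)$ is a limit of points of $E(z_n,V^n)$. In particular, $E(\cdot,V)$ is lower hemicontinuous.

(c) If the game, $\delta$ and $V$ are defined over $K$, then so is $E(\cdot,V)$.

*Proof.* The indices sum to $1$, which gives (a). For (b), a small ball isolating $p$ keeps its nonzero index for large $n$. By additivity it contains a fixed point of nonzero index. For (c), apply (S2) to $S(\cdot,V)$. The index is locally constant along each branch over a cell, and hence constant. Thus the graph of $E$ is a union of branches. ∎

**Lemma 3.** Let $E:\mathcal Z\rightrightarrows\mathcal Z$ be lower hemicontinuous, with finite nonempty values, and defined over $K$. There is a weakly continuous family of probability measures $\mu_z$ with support exactly $E(z)$, whose masses $\mu_z(p)$ are defined over $K$.

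*Proof.* We construct a semialgebraic family over each compact semialgebraic $Y\subset\mathcal Z$, by induction on $\dim Y$. Decompose $Y$ as in (S2). Let $Y'$ be the closure of the union of the sets $\overline C\setminus C$ over the cells $C$. Then $\dim Y'<\dim Y$.

Each point of $Y\setminus Y'$ has a neighborhood in $Y$ contained in its own cell. The uniform distribution $\nu_z$ on $E(z)$ is therefore continuous on $Y\setminus Y'$. If $Y'$ is empty, take $\mu=\nu$.

Otherwise let $\mu'$ be the family over $Y'$ given by induction, and put $\rho(z)=\operatorname{dist}(z,Y')$. Choose $\rho_0>0$ and a semialgebraic retraction $\pi$ of $\{z\in Y:\rho(z)\le\rho_0\}$ onto $Y'$. For $z\in Y\setminus Y'$ and $p\in\mathcal Z$, define a probability on $E(z)$ by
$$k_z(p,p')\ \propto\ \big(\operatorname{dist}(p,E(z))+\rho(z)-|p-p'|\big)^+.$$
A nearest point has positive weight, so this is well defined. It is weakly continuous in $(z,p)$. With $c(z)=\min\{1,\rho(z)/\rho_0\}$, put $\mu=\mu'$ on $Y'$ and
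$$\mu_z=(1-c(z))\int k_z(p,\cdot)\,\mu'_{\pi(z)}(dp)+c(z)\nu_z\qquad(z\notin Y').$$
The first term is omitted when $c(z)=1$. This family is semialgebraic, has the required supports, and is continuous off $Y'$.

Let $z\to z_0\in Y'$ from outside $Y'$. The kernel $k_z$ moves $p$ by at most $\operatorname{dist}(p,E(z))+\rho(z)$. The functions $\operatorname{dist}(\cdot,E(z))$ are $1$-Lipschitz, and they tend to zero on $E(z_0)$ by lower hemicontinuity. Since $\mu'_{\pi(z)}\to\mu'_{z_0}$, the mean displacement tends to zero. Also $c(z)\to0$. Hence $\mu_z\to\mu'_{z_0}$, which completes the induction.

The formula describing $\mu$ may have parameters outside $K$. The number of atoms is bounded, so the required properties of $\mu$ are first-order conditions over $K$ on those parameters. By (S1), the parameters can be chosen algebraic over $K$. ∎

For continuous $y:\mathcal Z^2\to\mathbb R^d$ and continuous $h:\mathcal Z^2\to(0,\infty)$, define
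$$M_h(z)=\frac{\int h(z,p)\,y(z,p)\,\mu_z(dp)}{\int h(z,p)\,\mu_z(dp)}.\tag{7}$$
This is a continuous selection of $\operatorname{conv}y(z,E(z))$, and it depends continuously on $h$ in the uniform norm.

**Lemma 4.** Let $U$ be continuous, with $U(z)$ at distance less than $\varepsilon$ from $\operatorname{conv}y(z,E(z))$ for every $z$. Then $\|M_h-U\|<\varepsilon$ for a nonempty open set of positive continuous $h$.

*Proof.* Fix $z_0$. Since $\mu_{z_0}$ has full support on $E(z_0)$, some positive continuous function $h^0(p)$ gives $\|M_{h^0}(z)-U(z)\|<\varepsilon$ at $z_0$, and hence near $z_0$. Take a finite cover by such neighborhoods, with functions $h^j$ and a subordinate partition of unity $\lambda_j$. Put
$$h(z,p)=\sum_j\lambda_j(z)\frac{h^j(p)}{\int h^j\,d\mu_z}.$$
Then $M_h=\sum_j\lambda_jM_{h^j}$, so $\|M_h-U\|<\varepsilon$. This inequality is open in $h$. ∎

## Appendix C: Proof of Theorem 3

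Let $K_0$ be a finitely generated subfield of $\mathbb R$ over which $R_0$, $Q$ and $\delta$ are defined. Identify a polynomial with its list of coefficients. Call $f\in\mathcal F_D$ *generic* if its coefficients are algebraically independent over $K_0$. Fix a generic $f$, and consider the game $(R_0+f,Q)$.

### The construction

Set $V_T=H(\cdot,0)$ and $K_T=K_0(f)$. Let $t<T$, and suppose that $V_{t+1}$ is continuous and defined over a countable field $K_{t+1}$. Provided that $S(z,V_{t+1})$ is finite for every $z$, proceed as follows.

1. Put $E_t(z)=E(z,V_{t+1})$ and $y_t(z,p)=H(z,V_{t+1}(p))$. Lemmas 2 and 3 give measures $\mu_{t,z}$ on $E_t(z)$, defined over $K_{t+1}$.
2. Choose any degree bound $D_t\ge D\max_z|E_t(z)|$. In the space of polynomials in $(z,p)$ of degree at most $D_t$, choose $h_t$ positive on $\mathcal Z^2$, with all its coefficients algebraically independent over $K_{t+1}$.
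3. Define $V_t=M_{h_t}$ by (7), using $y_t$ and $\mu_t$. Put $K_t=K_{t+1}(h_t)$.

Since $K_{t+1}$ is countable, the polynomials allowed in step 2 are uniformly dense among positive continuous functions. The function $V_t$ is continuous, is defined over $K_t$, and satisfies (6). The next lemma shows that the construction never stops.

**Lemma 5.** Let $1\le t<T$. For any choices of $h_{T-1},\dots,h_{t+1}$ as above, $S(z,V_{t+1})$ is finite for every $z\in\mathcal Z$.

*Proof.* Write $h=(h_{t+1},\dots,h_{T-1})$, and let $\operatorname{td}$ denote transcendence degree. By construction,
$$\operatorname{td}(f,h/K_0)=|f|+|h|.\tag{8}$$
Suppose that $S(z,V_{t+1})$ is infinite. It is then uncountable. We can choose $p_1,\dots,p_d$ in it, each not algebraic over the field generated by $K_{t+1}$ and its predecessors. Thus
$$\operatorname{td}(p_1,\dots,p_d/K_{t+1})\ge d.\tag{9}$$
We will bound this quantity by $d-1$.

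*Step 1: a finite set of descendants.* Put $N_t=\{z\}$ and $N_{t+1}=C(t,z)=\{p_1,\dots,p_d\}$. For $t<s<T$ and $P\in N_s$, choose $C(s,P)\subset E_s(P)$ so that the vectors $y_s(P,p)$, $p\in C(s,P)$, form an affine basis of the affine hull of $y_s(P,E_s(P))$. Put $N_{s+1}=\bigcup_{P\in N_s}C(s,P)$.

For $t<s<T$ there are real weights, possibly negative, with
$$V_s(P)=\sum_{p\in C(s,P)}w_{s,P,p}\,y_s(P,p),\qquad\sum_pw_{s,P,p}=1.\tag{10}$$
Let $w$ be the list of all these weights. Set
$$\ell_s=\sum_{P\in N_s}(|C(s,P)|-1),\qquad\ell=\sum_{t<s<T}\ell_s.$$
The list $w$ has transcendence degree at most $\ell$ over any subfield of $\mathbb R$.

List the distinct points of $\bigcup_sN_s$ as $\mathbf P=(P_0,\dots,P_m)$, with $P_0=z$. Since $|C(s,P)|\le d+1$, we have $m+1\le(d+1)^{T-t}\le D$. An element of $\mathcal F_D$ can therefore take arbitrary values at these points.

*Step 2: the last visit to each point.* For $i\ge1$, let $t_i$ be the last date with $P_i\in N_{t_i}$. Choose a parent index $\pi(i)$ with $P_i\in C(t_i-1,P_{\pi(i)})$. Among the prescriptions satisfying
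$$\gamma_i\in B(P_{\pi(i)},V_{t_i}(P_i)),\qquad\phi(P_{\pi(i)},\gamma_i)=P_i,$$
choose one with the fewest positive entries, say $d+k_i$. Put $k=\sum_ik_i$.

For each type $x$, fix an action $a_i(x)$ used by $\gamma_i$. Each of the other $k_i$ pairs $(x,b)$ in its support gives a vector
$$e_{i,x,b}=Q(\cdot|x,b,P_{\pi(i)})-Q(\cdot|x,a_i(x),P_{\pi(i)}).$$
For fixed $i$, these vectors are linearly independent. Indeed, by minimality, types of zero mass use one action. A linear relation would then let us move $\gamma_i$ within its support, keeping $\phi$ fixed, until an entry vanished.

Indifference between the actions used gives
$$\delta\langle e_{i,x,b},V_{t_i}(P_i)\rangle=R_0(x,a_i(x),P_{\pi(i)})-R_0(x,b,P_{\pi(i)}).\tag{11}$$
There are $k$ such equations in total.

*Step 3: counting the points.* Iterating $\pi$ from any index either reaches $0$ or enters a cycle. A point on a cycle is fixed by a composition of maps $\phi(\cdot,\gamma_i)$. By (A2) and (S1), it is algebraic over $K_0(\gamma_1,\dots,\gamma_m)$. Every other point is obtained from $z$ or from a cycle point by applying such maps.

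Thus $\mathbf P$ is algebraic over $K_0(z,\gamma_1,\dots,\gamma_m)$. The point $z$ has $d-1$ free coordinates and $\gamma_i$ has $k_i$. Hence
$$\operatorname{td}(\mathbf P,w/K_0)\le d-1+k+\ell.\tag{12}$$

*Step 4: counting the reward coefficients.* Let $L$ be the field of real numbers algebraic over $K_0(\mathbf P,w)$. In every vector $y_s(P,p)$ in (10), and in every $V_T(P)$ with $P\in N_T$, fix a maximizing action for each type. Because the weights sum to one, we obtain, for $t<s\le T$,
$$V_s(P)=f(P)+b_{s,P}+\sum_{p\in C(s,P)}A_{s,P,p}V_{s+1}(p).$$
The vectors $b_{s,P}$ and matrices $A_{s,P,p}$ have entries in $L$, and the sum is absent when $s=T$.

Repeated substitution gives $V_{t_i}(P_i)=\Lambda_i(f)$, where $\Lambda_i$ is an affine map on $\mathcal F_D$ with coefficients in $L$. Since $t_i$ is the last visit to $P_i$, the expression $\Lambda_i(\tilde f)-\tilde f(P_i)$ involves only $\tilde f(P_0)$ and values $\tilde f(P_j)$ with $t_j>t_i$.

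This triangular form, together with interpolation, shows that $(\Lambda_1,\dots,\Lambda_m)$ maps onto $(\mathbb R^d)^m$. The equations (11) are consequently $k$ independent affine equations over $L$ satisfied by $f$. Hence
$$\operatorname{td}(f/K_0(\mathbf P,w))\le|f|-k.\tag{13}$$

*Step 5: counting the lottery coefficients.* Fix $s$ with $t<s<T$. For $P\in N_s$, the points $p\in E_s(P)$, their masses $\mu_{s,P}(p)$ and the vectors $y_s(P,p)$ are algebraic over $K_{s+1}(\mathbf P,w)$, by (S1). So is $V_s(P)$, by (10). The definition of $V_s$ gives
$$\sum_{p\in E_s(P)}h_s(P,p)\,\mu_{s,P}(p)\big(y_s(P,p)-V_s(P)\big)=0\qquad(P\in N_s).$$

Regard these as linear equations in $h_s$, with all other quantities fixed. For each $P$, the vectors in parentheses span a space of dimension $|C(s,P)|-1$, and all the masses are positive. There are at most $D_s$ pairs $(P,p)$, so a polynomial of degree at most $D_s$ can take arbitrary values at them. The system therefore has rank $\ell_s$, and
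$$\operatorname{td}(h_s/K_{s+1}(\mathbf P,w))\le|h_s|-\ell_s.\tag{14}$$

*Step 6: conclusion.* Adjoin to $K_0$ first $(\mathbf P,w)$, then $f$, and then $h_{T-1},\dots,h_{t+1}$. Adding (12), (13) and (14) gives
$$\operatorname{td}(\mathbf P,w,f,h/K_0)\le d-1+|f|+|h|.$$
By (8), $\operatorname{td}(\mathbf P,w/K_{t+1})\le d-1$. This contradicts (9). ∎

### Completion of the proof

For generic $f$, we now have continuous semialgebraic functions $V_t$ satisfying the hypotheses of Lemma 1. They are described by formulas whose parameters are $f$, the polynomials $h_t$, and elements of $K_0$.

Consider the set of $\tilde f\in\mathcal F_D$ for which, with some values of the parameters $h_t$, these formulas define functions satisfying the hypotheses of Lemma 1 for $(R_0+\tilde f,Q)$. This set is defined over $K_0$ and contains $f$. No nonzero polynomial over $K_0$ vanishes at $f$. By (S1), the set therefore contains an open neighborhood of $f$.

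Let $\mathcal O$ be the union of these neighborhoods over all generic $f$. Its complement lies in countably many algebraic hypersurfaces and has measure zero. Lemma 1, (S4) and Theorem 1 give the equilibrium and its three properties. ∎

## Appendix D: Proof of Theorem 4

A countable intersection of residual sets is residual, so we may fix $T$. Call a game *admissible* if it has the form $(R_0+f,Q)$ of Theorem 3 with $f$ generic.

**Lemma 6.** Admissible polynomial games are dense in $\mathcal G^r$, and also in the subspace of games whose kernel is independent of $z$.

*Proof.* Approximate the reward by a polynomial $R_0$. Mix the kernel with a small multiple of the uniform distribution, and approximate the result by a positive polynomial kernel $Q_0$. In the subspace, take $Q_0$ independent of $z$, so that (A2) holds.

In the full space, choose $M>1+\deg Q_0$ and a small $\zeta>0$. Add to every $Q_0(\cdot|x,a,z)$ the vector
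$$\zeta\Big(z(1)^M,\dots,z(d-1)^M,-\sum_{j<d}z(j)^M\Big).$$
The result is a kernel. For $j<d$, the $j$th coordinate of a composition of $n$ maps $\phi(\cdot,\gamma)$ is $c\,z(j)^{M^n}$ plus terms of lower total degree, with $c\ne0$. The fixed-point equations thus express each $z(j)^{M^n}$ through terms of lower degree. Their quotient algebra is finite-dimensional, so they have finitely many solutions. This proves (A2).

Finally, add an arbitrarily small generic $f$ to $R_0$. ∎

Call $V=(V_1,\dots,V_T)$ *regular* for a game if all the sets $S(z,V_{t+1})$ with $t<T$ are finite and the hypotheses of Lemma 1 hold with $E$ in place of $S$. Appendix C gives a regular $V$ for each admissible game.

**Lemma 7.** Let $V$ be regular for $g$, and let $\varepsilon>0$. Every admissible game uniformly close enough to $g$ has a regular $V'$ with $\|V'-V\|<\varepsilon$.

*Proof.* Fix $t<T$ and $\eta>0$. We claim that there is $\eta'\in(0,\eta)$ with the following property. Suppose that $g'$ is within $\eta'$ of $g$, that $W$ is continuous and within $\eta'$ of $V_{t+1}$, and that all the sets $S(z,W)$ for $g'$ are finite. Then, for every $z$, the vector $V_t(z)$ is at distance less than $\eta$ from
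$$\operatorname{conv}\{H(z,W(p)):p\in E(z,W)\},$$
computed in $g'$.

If not, take counterexamples with $\eta'\to0$ and $z_n\to z$. By Lemma 2(b), each of the finitely many points of $E(z,V_{t+1})$ is a limit of points of the perturbed sets. Since $V$ is regular and $V_t$ is continuous, the distances tend to zero. This contradiction proves the claim.

Starting from $\eta_1=\varepsilon$, let $\eta_{t+1}$ be the number $\eta'$ associated with $t$ and $\eta_t$. If an admissible $g'$ is at distance less than $\eta_T$ from $g$, then $\|V'_T-V_T\|<\eta_T$. Run the construction of Appendix C for $g'$. At each date, the claim and Lemma 4 allow a choice of $h_t$ with $\|V'_t-V_t\|<\eta_t$. ∎

We finish with the Banach–Mazur theorem [19, Theorem 8.33]. Two players alternately choose nested nonempty open sets. If the second player can force their intersection to lie in a given set, that set is residual.

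The second player acts as follows. Given the first player's $n$th set, she chooses in it an admissible game $g_n$ and a regular $V^n$. For $n>1$, she requires $\|V^n-V^{n-1}\|<2^{-(n-1)}$. She replies with an open neighborhood of $g_n$ inside the given set. She takes it of uniform diameter less than $2^{-n}$, and so small that Lemma 7 applies to $V^n$ with $\varepsilon=2^{-n}$. Lemmas 6 and 7 make every choice possible.

If $g$ lies in the intersection, then $g_n\to g$ uniformly, and $V^n$ converges uniformly to a continuous $V$. For fixed $t$ and $z$, represent (6) for $g_n$ by $d+1$ weights and prescriptions, and pass to a convergent subsequence. Best-response inequalities are closed, so $V$ satisfies (6) for $g$. Also $V_T=H(\cdot,0)$. Lemma 1 and Theorem 1 complete the proof. ∎

## Appendix E: Proof of Theorem 5

Write $[v]=v(2)-v(1)$. Both $B(z,v)$ and $[H(z,v)]$ depend on $v$ only through $[v]$. We solve (2)–(3) backwards, keeping $[V_t]$ continuous.

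Suppose that $\Delta=[V_{t+1}]$ is continuous, and write $S(z)=S(z,(0,\Delta))$. For fixed $z$, two actions of one type with different transition vectors can tie for at most one value of $[v]$. Outside these finitely many values, $\phi(z,B(z,v))$ is a single point, which is the image of a pure prescription. There are finitely many pure prescriptions. Hence $\Delta$ takes finitely many values on $S(z)$.

Thus $S(z)$ splits into finitely many disjoint compact sets $S(z)\cap\Delta^{-1}(c)$, each with a fixed-point index. Let $I(z)$ be the set of values $c$ whose index is nonzero. It is nonempty because the indices sum to $1$.

For $c\in I(z)$ and small $\varepsilon>0$, the open set $\{p:|\Delta(p)-c|<\varepsilon\}$ has no fixed point on its boundary and has nonzero index. This persists for $z'$ near $z$. By additivity, $I(z')$ meets $(c-\varepsilon,c+\varepsilon)$. So $I$ is lower hemicontinuous.

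By Michael's theorem [20], a lower hemicontinuous correspondence from a metric space into the nonempty closed convex subsets of $\mathbb R$ has a continuous selection. Apply it to
$$z\mapsto\operatorname{conv}\{[H(z,(0,c))]:c\in I(z)\}.$$
As in Lemma 1, the selection is attained by a Borel lottery over two prescriptions satisfying (2). Define $V_t$ by (3). Then $[V_t]$ is the chosen continuous selection, which completes the induction. Theorem 1(a) now applies. ∎
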